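\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{\bfseries The large-portfolio limit of the optimal reinsurance problem under partial information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We find the diffusion limit of the optimal reinsurance problem with exponential utility when claims are driven by a hidden factor and premia are computed from the filter. The factor is a possibly degenerate jump-diffusion with compact state space and bounded jump rate. It is identifiable from the claims law, with nondegenerate Fisher information. The value of the infinite-dimensional problem converges to the solution of a Backward Stochastic Differential Equation (BSDE) driven by the factor alone. Although the filter converges to the true state, this BSDE has a term that is absent under full information, given by the geometric mean of the diffusion matrix and the inverse Fisher information. The term vanishes for Markov chains. For a scalar diffusion intensity, a known claim size distribution and the classical contracts, we determine its effect. In the limit, a profitable insurer retains at least as much risk as under full information and is strictly better off. Both conclusions are reversed for an unprofitable insurer.
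\end{abstract}

\noindent\textbf{\textit{Keywords:}} Optimal reinsurance, partial information, diffusion approximation, nonlinear filtering, backward stochastic differential equations.\\
\textbf{\textit{JEL Classification codes:}} G220, C610.\\
\textbf{\textit{MSC Classification codes:}} 93E20, 93E11, 91G05, 60G35, 60G55.

\section{Introduction}

This paper asks whether restricted information still matters to an insurer whose portfolio is large. The intensity and the size distribution of claims depend on an environment that is not observed. However, a large portfolio produces so many claims that the environment can be estimated almost exactly. It is therefore tempting to treat it as observed and to use the classical diffusion approximation of the surplus (see \cite{igl} and \cite{gra}). We show that this procedure is correct for Markov modulated models but can fail for diffusion factors, and we find the limit that replaces it.

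Optimal reinsurance with a hidden finite-state factor was studied in \cite{lb}. The model of \cite{bc}, which is our starting point, allows a general Markov factor and lets both premia depend on the filter. The value process is characterized there by a BSDE, and \cite{bccs} extends this approach to clustered claims. Since the filter is infinite-dimensional, the optimal strategy remains implicit. Two economic questions are raised in \cite{bc}. The first is whether partial information makes the insurer more cautious (for related comparisons see \cite{bl} and \cite{cc}). The second is whether complete information benefits her when the premia also change with the information.

We take the model of \cite{bc} with $n$ times as many claims, each divided by $\sqrt n$. The factor $Y$ is a jump-diffusion on a compact subset of $\R^d$, with bounded jump rate. It may affect both the frequency and the severity of claims, and we require that the claims law identifies it, with nondegenerate Fisher information $\I$. Our main result (Theorem \ref{th:main}) is that the value converges to that of a fully observed problem with state $Y$. This is \emph{not}, in general, the limit of the full information problems. Retaining risk acts on the drift of $Y$, through the term
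\[
\eta e^{R(T-t)}\,P(y)\,\nabla_y(\text{expected retained loss}),\qquad P\,\I P=\sigma\sigma^\top ,
\]
where $\eta$ is the risk aversion, $R$ the interest rate and $\sigma$ the volatility of $Y$. Theorem \ref{th:strat} characterizes all asymptotically optimal strategies. Neither ellipticity of $Y$ nor smoothness of a value function is needed.

The mechanism can be described informally. A chance excess of claims raises the filter, and higher premia repay it almost at once. A true rise of the intensity is priced with a short delay, and the loss made during the delay is not recovered. Experience rating thus replaces part of the claims noise by the noise that drives the environment. Corollary \ref{cor:innov} makes this precise.

We then answer the two questions of \cite{bc} in the limit, for a scalar diffusion intensity, a known claim size distribution and the classical contracts (Theorem \ref{th:sign}). If the business is profitable, a loss announces a larger volume of profitable business. This is a hedge, so the insurer buys no more reinsurance than under full information, and making the factor public strictly harms her. If the business is unprofitable, the opposite holds.

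The proofs rest on the asymptotics of the filter. For linear Gaussian models these follow from the Riccati equation, as does the convergence of the innovation to the signal noise; see \cite{ks}, and \cite{gkw} for observations at Poisson times. Consistency of nonlinear filters is studied in \cite{vh}. The closest results to our Theorem \ref{th:cov} are those of \cite{p86} and \cite{p91} for diffusions observed in small white noise. We need marked point process observations, jumps and degenerate diffusion matrices. Our proof combines a shift of the signal path, in the spirit of \cite{bz}, with Le Cam's local expansion and one-step estimator (see \cite{ly}). In portfolio problems with frequent expert opinions the value does converge to the full information value, see \cite{sww}. The difference here is that the filter enters the cash flow, multiplied by $\sqrt n$. The idea that public information can be harmful goes back to \cite{hi}.

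Section \ref{s:model} presents the model and the filtering results. The limit BSDE is derived in Section \ref{s:bsde} and the strategies are studied in Section \ref{s:strat}. Section \ref{s:comp} contains the comparison with complete information. The two main filtering estimates are proved in the Appendix.

\section{Problem formulation}\label{s:model}

\subsection{Model formulation}

Fix $T>0$. Let $W$ be a $d$-dimensional Brownian motion and $N$ an independent Poisson random measure on $[0,T]\times\R$ with intensity $dt\,\varrho(de)$, where $\varrho$ is finite. The factor solves
\begin{equation}\label{e:Y}
dY_t=b(Y_t)\,dt+\sigma(Y_t)\,dW_t+\int\gamma(Y_{t^-},e)\,N(dt,de),\qquad Y_0=y_0\in D .
\end{equation}

\begin{assumption}\label{a:Y}
The set $D\subset\R^d$ is compact, $b$ and $\gamma$ are bounded Borel functions and $\sigma$ is continuous. For every initial point in $D$, Eq.~\eqref{e:Y} has a $D$-valued strong solution, and $D$-valued solutions are unique in law.
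\end{assumption}

All filtrations are augmented in the usual way. Let $\mathbb F^Y$ be the filtration of $Y$, and put $a\doteq\sigma\sigma^\top$ and $Y^c\doteq\int\sigma(Y)\,dW$. Uniqueness in law implies that $Y$ is Markov and that $\F^Y_0$ is trivial. It also implies (see \cite[Theorems III.2.26 and III.4.29]{js}) that every square-integrable $\mathbb F^Y$-martingale null at zero has the form
\begin{equation}\label{e:rep}
M=\int\zeta^\top dY^c+M^d ,
\end{equation}
where $M^d$ is an integral against the compensated jump measure of $Y$.

In the portfolio of size $n$, the claims are described by a random measure $m(dt,dz)$. Given $(W,N)$, it is a Poisson random measure with mean
\[
n\,p(Y_t,z)\,\mu(dz)\,dt ,
\]
and a mark $z$ stands for a claim of amount $z/\sqrt n$. In the notation of \cite{bc}, $p(y,z)\mu(dz)=\lambda(y)F_Z(y,dz)$. We write $\nabla$ for the gradient in $y$.

\begin{assumption}\label{a:p}
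The probability measure $\mu$ on $(0,+\infty)$ has a finite exponential moment of some positive order. The Borel function $p$ is twice continuously differentiable in $y\in\R^d$, with first and second derivatives bounded uniformly in $(y,z)$. On $D\times(0,+\infty)$ it is bounded and bounded away from zero. The map $y\mapsto p(y,\cdot)\in L^2(\mu)$ is injective on $D$, and
\[
\I(y)\doteq\int\frac{\nabla p(y,z)\nabla p(y,z)^\top}{p(y,z)}\,\mu(dz)
\]
is positive definite for every $y\in D$.
\end{assumption}

Both assumptions are in force throughout, and $C$ denotes constants independent of $n$. The geometric mean of $a$ and $\I^{-1}$ is
\begin{equation}\label{e:P}
P\doteq\I^{-1/2}\bigl(\I^{1/2}a\,\I^{1/2}\bigr)^{1/2}\I^{-1/2}.
\end{equation}
It is continuous on $D$ and solves $P\,\I P=a$. In particular,
\begin{equation}\label{e:Pbound}
|P(y)\zeta|\le C|\sigma(y)^\top\zeta|\qquad\forall y\in D,\ \zeta\in\R^d .
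\end{equation}

\begin{example}[Unknown intensity]\label{ex:int}
Let $d=1$, $D\subset(0,+\infty)$ and $p(y,z)=y$. Then $Y$ is the claims intensity, $\mu$ is the claim size distribution, and $P(y)=|\sigma(y)|\sqrt y$. For instance, $Y$ may be a Jacobi diffusion on a compact interval.
\end{example}

\begin{example}[Unknown intensity and severity]
If $\mu$ has bounded support and is not a point mass, we may take $d=2$ and $p(y,z)=e^{y_1+y_2z}$ for $y$ near $D$.
\end{example}

\begin{example}[Markov Modulated Risk Model]\label{ex:mm}
Let $D=\{1,\dots,k\}$ and $b=\sigma=0$. Let $p_1,\dots,p_k$ be distinct elements of $L^2(\mu)$, bounded and bounded away from zero. Assumption \ref{a:p} holds with $p(y,z)=\sum_ip_i(z)\chi(y-i)$, where $\chi$ is smooth, supported in $(-\frac12,\frac12)$, and $\chi(0)=\chi'(0)=1$. Here $P=0$.
\end{example}

\subsection{Problem statement}

Let $\mathbb F$ be the filtration generated by $m$, and $\mathbb G$ the one generated by $(W,N,m)$. Both depend on $n$. We write $\hat\xi_t\doteq\E[\xi_t\mid\F_t]$, and we use predictable versions inside integrals. With $\hat p_t(z)\doteq\E[p(Y_t,z)\mid\F_t]$, the compensated measures in $\mathbb G$ and in $\mathbb F$ are
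\[
\tilde m\doteq m-n\,p(Y_t,z)\mu(dz)\,dt,\qquad \tilde m^\pi\doteq m-n\,\hat p_t(z)\mu(dz)\,dt .
\]

The retention level $u$ lies in the compact interval $[0,I]$, with $I\le+\infty$. Of a claim $z/\sqrt n$ the insurer retains $g(z,u)/\sqrt n$. Her premium rate, net of the reinsurance premium, is
\begin{equation}\label{e:prem}
\int\bigl(\sqrt n\,g(z,u)+\ell(z,u)\bigr)\hat p_t(z)\,\mu(dz).
\end{equation}
The first term is the estimated rate of retained losses and $\ell$ is the net loading. We assume that $g$ and $\ell$ are Borel and continuous in $u$, with $0\le g\le z$ and $|\ell|\le C(1+z^2)$.

\begin{example}[Premium calculation principles]
Let $\theta>\theta_i>0$. The expected value principle, with loadings $\theta_i/\sqrt n$ for the insurer and $\theta/\sqrt n$ for the reinsurer, gives $\ell=\theta_iz-\theta(z-g)$. The variance principle, with loadings $\theta_i$ and $\theta$, gives $\ell=\theta_iz^2-\theta(z-g)^2$. For $n=1$ these are the premia of \cite{bc}.
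\end{example}

The surplus earns interest at rate $R\ge0$. The initial capital only multiplies the criterion by a constant, so we set it to zero. A strategy $u$ yields the terminal wealth
\[
X^u_T=\int_0^T\!\!\int e^{R(T-t)}\ell(z,u_t)\hat p_t(z)\,\mu(dz)\,dt-\frac1{\sqrt n}\int_0^T\!\!\int e^{R(T-t)}g(z,u_t)\,\tilde m^\pi(dt,dz).
\]
Let $\mathcal U^n$ be the class of $\mathbb F$-predictable processes with values in $[0,I]$. For a risk aversion $\eta>0$, maximizing the expected exponential utility amounts to computing
\[
v^n\doteq\inf_{u\in\mathcal U^n}\E\bigl[e^{-\eta X^u_T}\bigr].
\]
Under complete information the strategies are $\mathbb G$-predictable and $p(Y_{t^-},z)$ replaces $\hat p_t(z)$ in \eqref{e:prem}. We denote that value by $v^{n,f}$. A smaller value is better for the insurer.

\subsection{The filter in a large portfolio}

The next two results are proved in the Appendix. We write $\|\cdot\|_q$ for the norm of $L^q(\PP)$.

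\begin{lemma}\label{l:rate}
For $t\in[n^{-1/2},T]$ there is a $D$-valued $\F_t$-measurable $\bar Y_t$ with $\|Y_t-\bar Y_t\|_{5/2}\le Cn^{-1/4}$, where $C$ does not depend on $t$. Consequently, $\|Y_t-\E[Y_t\mid\F_{t'}]\|_{5/2}\le 2Cn^{-1/4}$ for $t'\ge t$.
\end{lemma}

\begin{theorem}\label{th:cov}
Let $0\le s<t\le T$ and $e_n\doteq n^{1/4}(Y_t-\hat Y_t)$. As $n\to\infty$,
\[
\E[e_n\mid\F_t\vee\mathcal G_s]\to0\ \text{ in }L^2,\qquad \E[e_ne_n^\top\mid\F_t]\to P(Y_t)\ \text{ in }L^1 .
\]
\end{theorem}

Lipschitz functions of finitely many values of $Y$ are dense in $L^2$. Hence Lemma \ref{l:rate} gives
\begin{equation}\label{e:obs}
\hat\xi\to\xi\ \text{ in }L^2(dt\otimes\PP)\quad\text{for every $\mathbb F^Y$-predictable }\xi\in L^2(dt\otimes\PP).
\end{equation}

We shall have to filter a value process that need not be a smooth function of $Y$. Let $\mathcal S$ be the space of processes $V=V_0+\int h\,dt+M$, where $V_0\in\R$, $h$ is $\mathbb F^Y$-predictable, $M$ is as in \eqref{e:rep}, and
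\[
\|V\|^2_{\mathcal S}\doteq V_0^2+\E\int_0^Th_t^2\,dt+\E[M_T^2]<+\infty .
\]
For $V\in\mathcal S$ we define
\[
K^n_t(z)\doteq\sqrt n\,\Cov\bigl(V_t,p(Y_t,z)\mid\F_t\bigr),\qquad K_t(z)\doteq\zeta_t^\top P(Y_t)\nabla p(Y_t,z).
\]

\begin{lemma}\label{l:gain}
For $V\in\mathcal S$,
\begin{equation}\label{e:filt}
d\hat V_t=\hat h_t\,dt+\frac1{\sqrt n}\int\frac{K^n_t(z)}{\hat p_t(z)}\,\tilde m^\pi(dt,dz),
\end{equation}
and
\begin{equation}\label{e:Kbound}
\E\int_0^T\bigl(\|K^n_t\|^2_{L^2(\mu)}+\|K_t\|^2_{L^2(\mu)}\bigr)dt\le C\|V\|_{\mathcal S}^2 .
\end{equation}
\end{lemma}
\begin{proof}
We use the innovation method of \cite[Chapter VIII]{br}. The process $\hat V-V_0-\int\hat h\,dt$ is an $\mathbb F$-martingale with $L^2$ norm at most $C\|V\|_{\mathcal S}$. Hence it equals $\iint H\,\tilde m^\pi$ for a predictable $H$. Let $G$ be bounded and $\mathbb F$-predictable, and put
\[
\Theta\doteq\iint G\,\tilde m^\pi=\iint G\,\tilde m+n\iint G\,(p(Y_t,z)-\hat p_t(z))\,\mu(dz)\,dt .
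\]
By \eqref{e:rep}, $M$ is a $\mathbb G$-martingale with no jumps in common with $m$. We apply the product rule to both sides of $\E[V_T\Theta_T]=\E[\hat V_T\Theta_T]$ and get
\[
\E\iint G\,V_t\,(p(Y_t,z)-\hat p_t(z))\,\mu(dz)\,dt=\E\iint GH\hat p_t(z)\,\mu(dz)\,dt .
\]
Thus $H\hat p=K^n/\sqrt n$. The bound on $K^n$ follows from the It\^o isometry, and the bound on $K$ from \eqref{e:Pbound}.
\end{proof}

\begin{theorem}\label{th:gain}
For every $V\in\mathcal S$, $\|K^n_t-K_t\|_{L^2(\mu)}\to0$ in $L^{3/2}(dt\otimes\PP)$.
\end{theorem}
\begin{proof}
By \eqref{e:Kbound}, the processes $V$ with this property form a closed subspace $\mathcal S_0$ of $\mathcal S$. For the same reason, it is enough to check convergence in probability for almost every $t$.

\textit{Step 1.} Fix $t>0$ and suppose that $V_t=\phi(\mathbf Y)$, where $\phi$ is smooth, $\mathbf Y=(Y_{s_1},\dots,Y_{s_k},Y_t)$ and $s_i\le s<t$. Let $\hat{\mathbf Y}=\E[\mathbf Y\mid\F_t]$ and write $n^{1/4}(\mathbf Y-\hat{\mathbf Y})=(e_{n,1},\dots,e_{n,k},e_n)$. Taylor's formula gives
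\begin{align*}
n^{1/4}\bigl(V_t-\phi(\hat{\mathbf Y})\bigr)&=\sum_{i\le k}\nabla_i\phi(\hat{\mathbf Y})^\top e_{n,i}+\nabla_{k+1}\phi(\hat{\mathbf Y})^\top e_n+r,\\
n^{1/4}\bigl(p(Y_t,z)-p(\hat Y_t,z)\bigr)&=\nabla p(\hat Y_t,z)^\top e_n+r(z).
\end{align*}
Since $D$ is bounded, both remainders are at most $Cn^{1/4}|\mathbf Y-\hat{\mathbf Y}|^{5/4}$. This tends to zero in $L^2$ by Lemma \ref{l:rate}. Each $e_{n,i}$ is $\F_t\vee\mathcal G_s$-measurable and bounded in $L^2$, so Theorem \ref{th:cov} gives $\E[e_{n,i}e_n^\top\mid\F_t]\to0$ in $L^1$. The same theorem then shows that $K^n_t(z)\to\nabla_{k+1}\phi(\mathbf Y)^\top P(Y_t)\nabla p(Y_t,z)$ in probability, uniformly in $z$.

\textit{Step 2.} Let $t_1<t_2$, let $\varphi$ be smooth, and let $\xi$ be a smooth function of finitely many values of $Y$ on $[0,t_1]$. By Step 1, $\mathcal S_0$ contains
\[
\xi\,(t\wedge t_2-t\wedge t_1)\qquad\text{and}\qquad\xi\,\bigl(\varphi(Y_{t\wedge t_2})-\varphi(Y_{t\wedge t_1})\bigr).
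\]
The first family and the constants generate all absolutely continuous elements of $\mathcal S$. Hence $\mathcal S_0$ also contains $\xi(M^\varphi_{t\wedge t_2}-M^\varphi_{t\wedge t_1})$, where $M^\varphi$ is the martingale part of $\varphi(Y)$.

It remains to show that a martingale \eqref{e:rep} orthogonal to all of these is zero. Such a martingale satisfies $\langle M,M^\varphi\rangle=0$. Let $Q(y,dy')$ be the jump kernel of $Y$, which is finite and has no mass at $y$, and let $\upsilon$ be the integrand of $M^d$. Then, $dt\otimes\PP$-a.e.,
\[
\zeta_t^\top a(Y_t)\nabla\varphi(Y_t)+\int\upsilon_t(y')\bigl(\varphi(y')-\varphi(Y_t)\bigr)Q(Y_t,dy')=0 .
\]
This holds simultaneously for all polynomials with rational coefficients, and so for all $\varphi\in C^1$. Functions vanishing near $Y_t$ give $\upsilon_t=0$ $Q(Y_t,\cdot)$-a.e. Then $a(Y_t)\zeta_t=0$, and $M=0$.
\end{proof}

As a consequence, the Brownian part of the factor is the limit of normalized claims in excess of their estimate. Let $\check Y_t$ be a predictable choice of a point of $D$ nearest to $\hat Y_t$.

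\begin{corollary}\label{cor:innov}
Let $G\doteq P\nabla p/p$. For every $t\in[0,T]$,
\[
\Theta^n_t\doteq\frac1{\sqrt n}\int_0^t\!\!\int G(\check Y_s,z)\,\tilde m^\pi(ds,dz)\longrightarrow\int_0^t\sigma(Y_s)\,dW_s\qquad\text{in }L^2 .
\]
\end{corollary}
\begin{proof}
We have $\int|G|^2p\,d\mu=\operatorname{tr}(P\I P)=\operatorname{tr}a$, so $\E|\Theta^n_t|^2\to\E|Y^c_t|^2$. Let $K^n$ be the vector of gains of the components of $Y^c$. By \eqref{e:filt} and Theorem \ref{th:gain},
\[
\E[\Theta^n_t\cdot Y^c_t]=\E\int_0^t\!\!\int G(\check Y_s,z)\cdot K^n_s(z)\,\mu(dz)\,ds\to\E\int_0^t\operatorname{tr}a(Y_s)\,ds=\E|Y^c_t|^2 .
\]
It remains to expand $\E|\Theta^n_t-Y^c_t|^2$.
\end{proof}

By contrast, the integral of $G(Y_{s^-},z)$ against $\tilde m$ has mean zero given $Y$, so it is uncorrelated with $Y^c$.

\section{The limit BSDE}\label{s:bsde}

Put $\eta_t\doteq\eta e^{R(T-t)}$ and define
\begin{align*}
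\kappa(t,y,u)&\doteq\int\Bigl(\tfrac12\eta_t^2g(z,u)^2-\eta_t\ell(z,u)\Bigr)p(y,z)\,\mu(dz),\\
\beta(t,y,u)&\doteq\eta_t\,P(y)\int g(z,u)\nabla p(y,z)\,\mu(dz).
\end{align*}
The limit equation is
\begin{equation}\label{e:BSDE}
V_t=1+\int_t^T\min_{u\in[0,I]}f_s(u)\,ds-\int_t^T\zeta_s^\top dY^c_s-(M^d_T-M^d_t),
\end{equation}
where
\[
f_t(u)\doteq V_{t^-}\,\kappa(t,Y_{t^-},u)+\zeta_t^\top\beta(t,Y_{t^-},u).
\]
We also write $\Delta_t(u)\doteq f_t(u)-\min_{u'}f_t(u')\ge0$. By a \emph{controlled factor} $(Y^u,u)$ we mean a $D$-valued weak solution, on any filtered space, of Eq.~\eqref{e:Y} with drift $b(Y^u_t)+\beta(t,Y^u_t,u_t)$, where $u$ is predictable and $[0,I]$-valued.

\begin{prop}\label{p:bsde}
The BSDE \eqref{e:BSDE} has a unique solution $V\in\mathcal S$. Moreover, $V_t=v(t,Y_t)$, where
\begin{equation}\label{e:control}
v(t,y)=\min\E\Bigl[\exp\int_t^T\kappa(s,Y^u_s,u_s)\,ds\Bigr]
\end{equation}
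and the minimum is over the controlled factors with $Y^u_t=y$. In particular, $V$ is bounded and bounded away from zero.
\end{prop}
\begin{proof}
By \eqref{e:Pbound}, $|\zeta^\top\beta|\le C|\sigma^\top\zeta|$. Hence $\beta=\sigma\rho$ with $\rho\doteq\sigma^+\beta$ bounded, where $\sigma^+$ is the pseudo-inverse. The driver is thus uniformly Lipschitz in $(V,\sigma^\top\zeta)$ and vanishes at the origin. Such a BSDE, with square-integrable terminal value, has a unique square-integrable solution (see \cite{eh}).

Take a controlled factor started at $(0,y_0)$. Removing the drift $\sigma\rho$ by Girsanov's theorem turns it into a copy of $Y$, which carries a copy of the solution of \eqref{e:BSDE}. Under the original measure, $e^{\int_0^t\kappa\,ds}V_t$ has drift $e^{\int_0^t\kappa\,ds}\Delta_t(u_t)\ge0$. Its supremum is integrable, because $\sup_t|V_t|$ and the density are square-integrable under the new measure. Hence $V_0\le\E[e^{\int_0^T\kappa\,ds}]$. Equality holds for the controlled factor obtained from $Y$ by the opposite change of measure, with $u$ a predictable minimizer of $f$.

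The same argument applies from any $(t,y)$. The identity $V_t=v(t,Y_t)$ follows from the Markov property and the uniqueness of the solution of \eqref{e:BSDE} on $[t,T]$.
\end{proof}

From now on $V$ is this solution. For $u\in\mathcal U^n$ let
\[
\mathcal E^u_t\doteq\exp\Bigl(\frac1{\sqrt n}\int_0^t\!\!\int\eta_sg(z,u_s)\,\tilde m^\pi(ds,dz)-\int_0^t\!\!\int\eta_s\ell(z,u_s)\hat p_s(z)\,\mu(dz)\,ds\Bigr),
\]
so that $\mathcal E^u_T=e^{-\eta X^u_T}$.

\begin{lemma}\label{l:dec}
For $q\in\{-1,3\}$ and large $n$, $\E[(\mathcal E^u_\tau)^q]\le C$ for all $u\in\mathcal U^n$ and all stopping times $\tau\le T$. Uniformly in $u\in\mathcal U^n$,
\begin{equation}\label{e:dec}
\E\bigl[e^{-\eta X^u_T}\bigr]=V_0+\E\int_0^T\mathcal E^u_t\,\Delta_t(u_t)\,dt+o(1).
\end{equation}
Furthermore, there are $u^n\in\mathcal U^n$ with $\Delta(u^n)\to0$ in $L^{3/2}(dt\otimes\PP)$.
\end{lemma}
\begin{proof}
Define
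\[
\kappa^n(t,y,u)\doteq\int\Bigl(n\bigl(e^{\eta_tg/\sqrt n}-1-\eta_tg/\sqrt n\bigr)-\eta_t\ell\Bigr)p(y,z)\,\mu(dz),
\]
and let $\hat\kappa^n_t(u)$ be the same integral with $\hat p_t$ in place of $p$. By the exponential moment of $\mu$, $\kappa^n\to\kappa$ uniformly, and $\sqrt n(e^{\eta_tg/\sqrt n}-1)\to\eta_tg$ in $L^2(\mu)$ uniformly in $(t,u)$. It\^o's formula gives
\begin{equation}\label{e:dE}
d\mathcal E^u_t=\mathcal E^u_{t^-}\Bigl(\hat\kappa^n_t(u_t)\,dt+\int\bigl(e^{\eta_tg(z,u_t)/\sqrt n}-1\bigr)\tilde m^\pi(dt,dz)\Bigr).
\end{equation}
Thus $\mathcal E^u$ is a positive local martingale times a factor that is bounded uniformly in $u$ and in large $n$. The same is true of $(\mathcal E^u)^q$, with $q\eta$ in place of $\eta$. This proves the moment bound.

Let $h_t=-\min_uf_t(u)$. By \eqref{e:filt}, \eqref{e:dE} and the product rule, $\mathcal E^u\hat V$ has drift $\mathcal E^u_t\Delta^n_t(u_t)$, where
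\[
\Delta^n_t(u)\doteq\hat h_t+\hat V_t\,\hat\kappa^n_t(u)+\int\sqrt n\bigl(e^{\eta_tg(z,u)/\sqrt n}-1\bigr)K^n_t(z)\,\mu(dz).
\]
The drift is integrable and $\mathcal E^u\hat V$ is of class (D). Since $\hat V_T=1$, we obtain
\[
\E[\mathcal E^u_T]=V_0+\E\int_0^T\mathcal E^u_t\Delta^n_t(u_t)\,dt .
\]
Now $\hat h\to h$ and $\hat V\to V$ in $L^2(dt\otimes\PP)$ by \eqref{e:obs}. Next, $\sup_u|\hat\kappa^n_t(u)-\kappa(t,Y_t,u)|$ is bounded and tends to zero in probability, by Lemma \ref{l:rate} and because $p$ is Lipschitz in $y$. Finally, $\int\eta_tgK_t\,d\mu=\zeta_t^\top\beta(t,Y_t,u)$. Together with Theorem \ref{th:gain}, these facts give
\[
\delta^n_t\doteq\sup_u|\Delta^n_t(u)-\Delta_t(u)|\to0\qquad\text{in }L^{3/2}(dt\otimes\PP).
\]
H\"older's inequality yields \eqref{e:dec}. For the last claim, let $u^n$ be an $\mathbb F$-predictable minimizer of $\Delta^n_t(\cdot)$, which exists by measurable selection. Then $0\le\Delta_t(u^n_t)\le2\delta^n_t$.
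\end{proof}

We can now state the main result.

\begin{theorem}[Large-portfolio limit]\label{th:main}
Under Assumptions \ref{a:Y} and \ref{a:p},
\[
\lim_{n\to\infty}v^n=V_0,\qquad\lim_{n\to\infty}v^{n,f}=V^f_0\doteq\E\Bigl[\exp\int_0^T\min_u\kappa(t,Y_t,u)\,dt\Bigr],
\]
where $V$ solves \eqref{e:BSDE}. If $\sigma=0$, as in Example \ref{ex:mm}, the two limits coincide.
\end{theorem}
\begin{proof}
Since $\Delta\ge0$, Eq.~\eqref{e:dec} gives $\liminf v^n\ge V_0$. The strategies $u^n$ of Lemma \ref{l:dec} give $\limsup v^n\le V_0$.

Under complete information, \eqref{e:dE} holds with $\kappa^n(t,Y_t,u_t)$ and $\tilde m$. The process
\[
V^{n,f}_t\doteq\E\Bigl[\exp\int_t^T\min_u\kappa^n(s,Y_s,u)\,ds\Bigm|\F^Y_t\Bigr]
\]
has no jumps in common with $m$. So $\mathcal E^uV^{n,f}$ has $\mathbb G$-drift $\mathcal E^u_tV^{n,f}_t\bigl(\kappa^n(t,Y_t,u_t)-\min_u\kappa^n(t,Y_t,u)\bigr)$. Hence it is optimal to minimize $\kappa^n(t,Y_{t^-},\cdot)$, and $v^{n,f}=V^{n,f}_0\to V^f_0$. If $\sigma=0$, then $\beta=0$ and \eqref{e:control} gives $V_0=V^f_0$.
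\end{proof}

\section{The optimal reinsurance strategy}\label{s:strat}

A sequence $u^n\in\mathcal U^n$ is \emph{asymptotically optimal} if $\E[e^{-\eta X^{u^n}_T}]-v^n\to0$. Any sequence of optimal strategies has this property.

\begin{theorem}\label{th:strat}
A sequence $u^n$ is asymptotically optimal if and only if $\Delta_t(u^n_t)\to0$ in $dt\otimes\PP$-measure. If $f_t$ has a unique minimizer $u^*_t$ almost everywhere, this is equivalent to $u^n\to u^*$ in measure.
\end{theorem}
\begin{proof}
By \eqref{e:dec} and Theorem \ref{th:main}, asymptotic optimality means that $\E\int\mathcal E^{u^n}\Delta(u^n)\,dt\to0$. In that case $\E\int\Delta(u^n)^{1/2}dt\to0$, by the Cauchy--Schwarz inequality and the bound on $\E[(\mathcal E^{u^n}_t)^{-1}]$. Conversely, $\Delta_t(u)\le C(1+|\sigma(Y_{t^-})^\top\zeta_t|)$. So convergence in measure implies convergence in $L^2(dt\otimes\PP)$, which suffices. The last statement follows by passing to almost everywhere convergent subsequences, since $f_t$ is continuous on a compact interval.
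\end{proof}

\begin{remark}
Let $\mathcal L^Y$ be the generator of $Y$. Suppose that
\[
\partial_tv+\mathcal L^Yv+\min_u\bigl\{\kappa(t,y,u)\,v+\beta(t,y,u)^\top\nabla v\bigr\}=0,\qquad v(T,\cdot)=1,
\]
holds on $[0,T]\times D$ for some $v\in C^{1,2}([0,T]\times\R^d)$, with a continuous minimizer $u^*(t,y)$. By It\^o's formula, $v(t,Y_t)$ solves \eqref{e:BSDE}. By Theorem \ref{th:strat}, $u^*(t,\check Y_t)$ is then asymptotically optimal. In this case the insurer only needs a point estimate of $Y$ and an equation in $d$ space variables.
\end{remark}

We now specialize to Example \ref{ex:int}. Put $\mu_j\doteq\int z^j\mu(dz)$ and $\bar g(u)\doteq\int g(z,u)\mu(dz)$, and write $\kappa(t,y,u)=y\,\kappa_0(t,u)$. Almost everywhere,
\begin{equation}\label{e:x}
f_t(u)=Y_tV_t\bigl(\kappa_0(t,u)+\eta_tx_t\,\bar g(u)\bigr),\qquad x_t\doteq\frac{|\sigma(Y_t)|\,\zeta_t}{\sqrt{Y_t}\,V_t}.
\end{equation}

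\begin{corollary}\label{cor:expl}
In Example \ref{ex:int}, asymptotically optimal strategies converge in measure to the following $u^*$.
\begin{itemize}
\item[(a)] Proportional reinsurance ($g=uz$, $I=1$) under the expected value principle:
\[
u^*_t=1\wedge\frac{\mu_1(\theta-x_t)^+}{\eta_t\mu_2}.
\]
\item[(b)] Proportional reinsurance under the variance principle:
\[
u^*_t=1\wedge\frac{(2\theta-x_t\mu_1/\mu_2)^+}{\eta_t+2\theta}.
\]
\item[(c)] Excess-of-loss reinsurance ($g=z\wedge u$, $I=+\infty$) under the expected value principle, when $\mu$ has unbounded support:
\[
u^*_t=\frac{(\theta-x_t)^+}{\eta_t}.
\]
\end{itemize}
Under complete information the optimal strategies converge to the deterministic function $u^f_t>0$ obtained by setting $x_t=0$.
\end{corollary}
\begin{proof}
In (a) and (b) the bracket in \eqref{e:x} is a strictly convex quadratic function of $u$. In (c) its derivative is $\eta_t(\eta_tu-\theta+x_t)\,\mu((u,+\infty))$. In each case the stated $u^*_t$ is the unique minimizer, and Theorem \ref{th:strat} applies. Under complete information one minimizes $\kappa^n$, which converges uniformly to $\kappa$.
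\end{proof}

Under the expected value principle, the insurer thus behaves as if the reinsurer's loading were $\theta-x_t$.

\section{Comparison with the case of complete information}\label{s:comp}

In this section we consider Example \ref{ex:int} with $\gamma=0$ and $\sigma(y_0)\ne0$, and one of the cases (a)--(c). Put $\kappa^*_t\doteq\min_u\kappa_0(t,u)$. The business is called \emph{profitable} if $\kappa^*_t<0$ for all $t$, and \emph{unprofitable} if $\kappa^*_t>0$ for all $t$. In the first case the loadings more than pay for the retained risk. For instance, in case (b)
\[
\kappa^*_t=\eta_t\mu_2\Bigl(\frac{\eta_t\theta}{\eta_t+2\theta}-\theta_i\Bigr),
\]
so the business is profitable for small $\eta$ and unprofitable for large $\eta$.

\begin{theorem}\label{th:sign}
Let the assumptions of this section hold.
\begin{enumerate}
\item If the business is profitable, then $x_t\le0$ and $u^*_t\ge u^f_t$ almost everywhere, and $\lim_nv^n<\lim_nv^{n,f}$.
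\item If it is unprofitable, then $x_t\ge0$ and $u^*_t\le u^f_t$ almost everywhere, and $\lim_nv^n>\lim_nv^{n,f}$.
\end{enumerate}
In both situations $x_t\ne0$ on a set of positive $dt\otimes\PP$-measure. In cases (b) and (c) we have $u^*\ne u^f$ on this set, so $u^f$ is not asymptotically optimal under partial information.
\end{theorem}
\begin{proof}
\textit{Monotonicity.} Let $(Y^1,u^1)$ be optimal in \eqref{e:control} from $(t,y_1)$. Let $(Y^2,u^f)$ be an independent controlled factor started at $(t,y_2)$. Follow $(Y^2,u^f)$ until the two paths meet, and $(Y^1,u^1)$ afterwards. This defines a controlled factor started at $(t,y_2)$. Take $y_2>y_1$ in the profitable case and $y_2<y_1$ in the unprofitable case. The paths are continuous, so before they meet
\[
Y^2_s\kappa^*_s\le Y^1_s\kappa^*_s\le Y^1_s\kappa_0(s,u^1_s).
\]
Hence $v(t,y_2)\le v(t,y_1)$. That is, $v(t,\cdot)$ is nonincreasing in the first case and nondecreasing in the second.

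\textit{Sign of $x$.} Here $K^n_t=\sqrt n\,\Cov(v(t,Y_t),Y_t\mid\F_t)$. By Chebyshev's covariance inequality it is nonpositive in the first case and nonnegative in the second. By Theorem \ref{th:gain} it converges to $P(Y_t)\zeta_t=Y_tV_tx_t$. This gives the sign of $x$, and Corollary \ref{cor:expl} gives the ordering of the strategies.

\textit{Nondegeneracy.} Suppose that $x=0$ almost everywhere. Then $V$ has no martingale part and $dV_t=-\kappa^*_tY_tV_t\,dt$. So $\int_0^T\kappa^*_tY_t\,dt=\log V_0$ is deterministic. However, its variance is
\[
\int_0^T\!\!\int_0^T\kappa^*_s\kappa^*_t\Cov(Y_s,Y_t)\,ds\,dt .
\]
The same coupling, without control, shows that $\E[Y_t\mid Y_s=y]$ is nondecreasing in $y$ for $s<t$. Hence $\Cov(Y_s,Y_t)\ge0$. This covariance is continuous in $(s,t)$, and it is not identically zero because $\sigma(y_0)\neq0$. The variance is therefore positive, a contradiction.

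\textit{Values.} The product rule for $e^{\int_0^t\kappa^*_sY_s\,ds}V_t$ gives
\[
V_0-V^f_0=\E\int_0^Te^{\int_0^t\kappa^*_sY_s\,ds}\,Y_tV_t\Bigl(\min_u\bigl\{\kappa_0(t,u)+\eta_tx_t\bar g(u)\bigr\}-\kappa^*_t\Bigr)dt .
\]
We have $\bar g\ge0$, and $\bar g>0$ at the unique minimizer $u^f_t$ of $\kappa_0(t,\cdot)$. So the last factor has the same strict sign as $x_t$, and the inequalities follow from Theorem \ref{th:main}. In cases (b) and (c), $u^f_t$ is an interior point of $[0,I]$. The final statement then follows from Corollary \ref{cor:expl}.
\end{proof}

For short horizons the size of the gap is explicit.

\begin{prop}
Suppose in addition that $R=0$ and that $b$ is continuous. As $T\to0$,
\[
\log\frac{V_0}{V^f_0}=\frac12\,\eta\,\kappa^*\,\bar g(u^f)\,|\sigma(y_0)|\sqrt{y_0}\;T^2+o(T^2).
\]
\end{prop}
\begin{proof}
For any controlled factor, $\E\int_0^TY^u_t\kappa_0(u_t)\,dt$ equals
\[
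\kappa^*y_0T+\E\int_0^T\Bigl[Y^u_t\bigl(\kappa_0(u_t)-\kappa^*\bigr)+\kappa^*(T-t)\bigl(b(Y^u_t)+\eta\,\bar g(u_t)P(Y^u_t)\bigr)\Bigr]dt .
\]
Evaluating $b$ and $P$ at $y_0$ changes this by $o(T^2)$, uniformly in the control. Since $u^f$ is the unique minimizer of $\kappa_0$,
\[
\min_u\bigl\{(\min D)(\kappa_0(u)-\kappa^*)+\delta(\bar g(u)-\bar g(u^f))\bigr\}=o(\delta)\qquad\text{as }\delta\to0 .
\]
Jensen's inequality therefore gives
\[
\log V_0\ge\kappa^*y_0T+\tfrac12\kappa^*\bigl(b(y_0)+\eta\,\bar g(u^f)P(y_0)\bigr)T^2+o(T^2).
\]
The control $u^f$ attains this bound, because its exponent in \eqref{e:control} is bounded and has variance $O(T^3)$. The same computation without the term in $P$ gives $\log V^f_0$.
\end{proof}

The proof shows that the volatility of the intensity does not affect the full information value at order $T^2$. Its leading effect comes from the learning.

\begin{remark}
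The ordering $u^*\le u^f$ is stated in \cite[Section 5.3]{bc} for discrete factors, with no sign condition. It is derived there from the inequality that a claim cannot decrease the value function. With filter-based premia this inequality needs a sign condition already for $n=1$.

To see this, let the intensity be a finite Markov chain and let claims be bounded. Start at time $t$ from a law with mean $\bar\lambda$ and variance $s^2>0$. By \eqref{e:dE}, the value is $1+(T-t)\bar\lambda k+o(T-t)$, where $k=\min_u\kappa^1(T,y,u)/y$ does not depend on $y$. The Bayes update at a claim raises $\bar\lambda$ by $s^2/\bar\lambda$. So, close to maturity, a claim decreases the value whenever $k<0$.
\end{remark}

\section{Conclusions}

For an identifiable jump-diffusion factor on a compact set, the partially observed reinsurance problem has a finite-dimensional limit as the portfolio grows. Filter-based premia leave a trace in this limit through the matrix $P$. For a Markov chain there is no such trace. For a scalar diffusion intensity and the classical contracts the trace changes the value, and profitability determines the direction of its effect on the value and on the retention. We have not obtained a rate of convergence, and factors that the claims law does not identify are not covered.

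\appendix
\section{Filtering with high-intensity marked point process observations}

\begin{proof}[Proof of Lemma \ref{l:rate}]
Consider the functions $(p(y,\cdot)-p(y',\cdot))/|y-y'|$ with $y\ne y'$ in $D$. They form a relatively compact subset of $L^2(\mu)$. Each limit point is either of the same form or equal to $e^\top\nabla p(y,\cdot)$ with $|e|=1$, so it is not zero. By compactness there is a bounded function $\varphi$, with values in some $\R^r$, such that $\Psi(y)\doteq\int\varphi(z)p(y,z)\mu(dz)$ satisfies
\[
|y-y'|\le C|\Psi(y)-\Psi(y')|\qquad\forall y,y'\in D .
\]

For $1/n\le h\le t$ put $A_h\doteq(nh)^{-1}\int_{t-h}^t\int\varphi\,dm$. Let $\Omega_h$ be the event that $N$ has no atom in $(t-h,t]$, so that $\PP(\Omega_h^c)\le Ch$. We have
\[
A_h-\Psi(Y_t)=\frac1{nh}\int_{t-h}^t\!\int\varphi\,d\tilde m+\frac1h\int_{t-h}^t\bigl(\Psi(Y_s)-\Psi(Y_t)\bigr)ds .
\]
The Rosenthal and Burkholder inequalities give, for $q\ge2$,
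\begin{equation}\label{e:Ah}
\bigl\|(A_h-\Psi(Y_t))\mathbf 1_{\Omega_h}\bigr\|_q\le C_q\bigl((nh)^{-1/2}+h^{1/2}\bigr).
\end{equation}

We use two windows, $h_1=n^{-1/2}$ and $h_2=n^{-2/3}$. The shorter one guards against recent jumps. Let $\mathcal B$ be the closed ball with centre $A_{h_2}$ and radius $n^{-1/12}$. By \eqref{e:Ah} with $q=8$, $\PP(\Psi(Y_t)\notin\mathcal B)\le Cn^{-2/3}$. Let $A$ be the projection of $A_{h_1}$ onto $\mathcal B$. If $\Psi(Y_t)\in\mathcal B$, then
\[
|A-\Psi(Y_t)|\le|A_{h_1}-\Psi(Y_t)|\wedge2n^{-1/12}.
\]
Let $\bar Y_t$ be a measurable minimizer of $|\Psi(\cdot)-A|$ on $D$. Then $|\bar Y_t-Y_t|\le C(|A-\Psi(Y_t)|\wedge1)$. We distinguish the event $\Psi(Y_t)\notin\mathcal B$ and, on its complement, the events $\Omega_{h_1}$ and $\Omega_{h_1}^c$. This gives
\[
\E|\bar Y_t-Y_t|^{5/2}\le C\bigl(n^{-2/3}+n^{-5/8}+n^{-1/2}n^{-5/24}\bigr)\le Cn^{-5/8}.
\]
The last claim follows from the conditional Jensen inequality.
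\end{proof}

\begin{proof}[Proof of Theorem \ref{th:cov}]
We show that the filtering error is close to the linear term $S$ of a log-likelihood ratio, and we compute the conditional moments of $S$ from an exact identity.

Fix $\varepsilon\in(0,1)$. Put $L=\varepsilon^{-2}$ and $t_0=t-L/\sqrt n$, with $n$ so large that $t_0>s\vee n^{-1/2}$. On the window $[t_0,t]$ we use the fast time $\tau\in[0,L]$, with $r=t_0+\tau/\sqrt n$. Constants $C$ do not depend on $\varepsilon$. The symbol $o_\PP(1)$ refers to $n\to\infty$ with $\varepsilon$ fixed, uniformly in $\tau$ and $z$.

Let $\bar y=\bar Y_{t_0}$ and $\bar\I=\I(\bar y)$. Define the $\F_{t_0}$-measurable quantities
\begin{gather*}
\Sigma=\bar\I^{1/2}\sigma(\bar y),\qquad B=(\Sigma\Sigma^\top)^{1/2}=\bar\I^{1/2}P(\bar y)\bar\I^{1/2},\qquad\Gamma=(B^2+\varepsilon^2\mathrm{Id})^{1/2},\\
k_\tau=e^{-(L-\tau)\Gamma},\qquad\xi_\tau=B^2\Gamma^{-1}(k_\tau-k_0)=\int_0^\tau B^2k_{\tau'}\,d\tau',\qquad\psi(z)=\bar\I^{-1/2}\frac{\nabla p(\bar y,z)}{p(\bar y,z)} .
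\end{gather*}
The matrices $B,\Gamma,k_\tau,\xi_\tau$ are symmetric, commute and are bounded by $C$. Also $\int\psi\psi^\top p(\bar y,z)\mu(dz)=\mathrm{Id}$. Put
\[
w_\tau=n^{1/4}(W_r-W_{t_0}),\qquad M_\tau=n^{-1/4}\int_{t_0}^r\!\int\psi\,d\tilde m,\qquad U_\tau=n^{1/4}\bar\I^{1/2}(Y_r-\bar y),
\]
and
\[
S=\int_0^Lk_\tau\Sigma\,dw_\tau-\int_0^L\xi_\tau\,dM_\tau,\qquad J=\int_0^L(B^2k_\tau^2+\xi_\tau^2)\,d\tau .
\]
Let $\alpha$ be an eigenvalue of $B$ and $\alpha_\varepsilon=(\alpha^2+\varepsilon^2)^{1/2}$. The corresponding eigenvalue of $J$ is $\alpha^2/(2\alpha_\varepsilon)+\alpha^4/(2\alpha_\varepsilon^3)+O(Le^{-\varepsilon L})$. Since $0\le\alpha_\varepsilon-\alpha\le\varepsilon$, we get
\begin{equation}\label{e:J}
|J-B|\le C\varepsilon .
\end{equation}

\textit{Step 1: an approximate filter.} By Lemma \ref{l:rate}, $\|U_0\|_2\le C$. With probability tending to one, $N$ has no atom in the window. Since $b$ is bounded and $\sigma$ is continuous,
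\begin{equation}\label{e:U}
U_\tau=U_0+\Sigma w_\tau+o_\PP(1).
\end{equation}
The process
\[
O_\tau=n^{-1/4}\int_{t_0}^r\!\int\psi(z)\bigl(m(dr',dz)-n\,p(\bar y,z)\mu(dz)\,dr'\bigr)
\]
is observable. Taylor's formula for $p$ gives $dO_\tau=dM_\tau+(U_\tau+o_\PP(1))\,d\tau$. We integrate by parts, using \eqref{e:U} and $\frac d{d\tau}k_\tau=\Gamma k_\tau$, and obtain
\begin{equation}\label{e:approx}
U_L=\int_0^L\Gamma k_\tau\,dO_\tau+S+\rho+o_\PP(1),\qquad\rho\doteq k_0U_0-\int_0^L(\Gamma k_\tau-\xi_\tau)\,dM_\tau .
\end{equation}
Here $\Gamma k_\tau-\xi_\tau=\varepsilon^2\Gamma^{-1}k_\tau+B^2\Gamma^{-1}k_0$. In operator norm, $|\Gamma^{-1}|\le1/\varepsilon$ and $|k_\tau|\le e^{-\varepsilon(L-\tau)}$. Therefore $\|\rho\|_2\le C\sqrt\varepsilon$.

\textit{Step 2: an exact identity.} Fix $\vartheta\in\R^d$ with $|\vartheta|\le1$. Let $h_r=n^{1/4}\Sigma^\top k_\tau\vartheta$ on $(t_0,t]$ and $h_r=0$ before $t_0$. Let $Y'$ be obtained by applying the strong solution map of \eqref{e:Y} to $(W-\int h\,dr,N)$. Then $Y'=Y$ on $[0,t_0]$.

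On $[0,t]$, consider the measure $\PP^0$ under which $m$ is independent of $(W,N)$ and Poisson with mean $n\,\mu(dz)\,dr$. The density of $\PP$ with respect to $\PP^0$ is
\[
\Lambda(Y)=\exp\Bigl(\int_0^t\!\!\int\log p(Y_{r^-},z)\,m(dr,dz)-n\int_0^t\!\!\int(p(Y_r,z)-1)\,\mu(dz)\,dr\Bigr).
\]
Define
\[
\mathcal R\doteq\exp\Bigl(\int h^\top dW-\frac12\int|h|^2dr\Bigr)\frac{\Lambda(Y')}{\Lambda(Y)} .
\]
Let $\mathcal H$ be the completed $\sigma$-algebra generated by $m$ on $[0,t]$ and by $(W,N)$ on $[0,t_0]$. It contains $\F_t\vee\mathcal G_s$. Under $\PP^0$ and given $m$, the shift $h$ is deterministic, and it leaves every bounded $\mathcal H$-measurable $\Phi$ unchanged. The Cameron--Martin theorem gives $\E^0[\Phi\Lambda(Y)]=\E^0[\Phi\Lambda(Y)\mathcal R]$. In other words,
\begin{equation}\label{e:one}
\E[\mathcal R\mid\mathcal H]=1 .
\end{equation}

\textit{Step 3: conditional moments of $S$.} The process $Y'$ is $D$-valued and solves \eqref{e:Y} with $dW-h\,dr$ in place of $dW$. The argument for \eqref{e:U} shows that $n^{1/4}\bar\I^{1/2}(Y'_r-Y_r)=-\xi_\tau\vartheta+o_\PP(1)$. Hence
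\[
\delta_r(z)\doteq\frac{p(Y'_{r^-},z)}{p(Y_{r^-},z)}-1=-n^{-1/4}\bigl(\vartheta^\top\xi_\tau\psi(z)+o_\PP(1)\bigr).
\]
We have
\[
\log\frac{\Lambda(Y')}{\Lambda(Y)}=\iint\delta\,d\tilde m+\iint\bigl(\log(1+\delta)-\delta\bigr)\,dm .
\]
The compensator of $m$ has mass at most $CL\sqrt n$ on the window. By Lenglart's inequality, the first term is $-\vartheta^\top\int\xi\,dM+o_\PP(1)$. The second is $-\frac12n^{-1/2}\iint(\vartheta^\top\xi\psi)^2dm+o_\PP(1)$. Replacing $m$ by its compensator here produces an error whose variance tends to zero, and leaves $-\frac12\int|\xi_\tau\vartheta|^2d\tau+o_\PP(1)$. Therefore
\begin{equation}\label{e:LAN}
\log\mathcal R=\vartheta^\top S-\tfrac12\vartheta^\top J\vartheta+o_\PP(1).
\end{equation}

Put $x=-n^{-1/4}\vartheta^\top\xi_\tau\psi(z)$. The exponential compensator of $\vartheta^\top S$ is
\[
A=\frac12\int_0^L|Bk_\tau\vartheta|^2d\tau+\sqrt n\int_0^L\!\!\int(e^x-1-x)\,p(Y_r,z)\,\mu(dz)\,d\tau=\tfrac12\vartheta^\top J\vartheta+o_\PP(1).
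\]
The integrands are bounded, so $\tilde{\mathcal R}\doteq e^{\vartheta^\top S-A}$ has mean one. By \eqref{e:J}, $0\le A\le C$. These two facts also hold for $|\vartheta|\le2$. Thus $\E[e^{\vartheta^\top S}]\le C$ for $|\vartheta|\le2$, and every moment of $S$ is bounded uniformly in $n$ and $\varepsilon$.

For $|\vartheta|\le1$, $\tilde{\mathcal R}$ is bounded in $L^2$, and $\mathcal R/\tilde{\mathcal R}\to1$ in probability by \eqref{e:LAN}. Both variables have mean one, so $\E|\mathcal R-\tilde{\mathcal R}|=2\E(\tilde{\mathcal R}-\mathcal R)^+\to0$. Since $J$ is $\mathcal H$-measurable, \eqref{e:one} now gives
\[
\E[e^{\vartheta^\top S}\mid\mathcal H]-e^{\vartheta^\top J\vartheta/2}\to0\qquad\text{in }L^1 .
\]
Expanding both exponentials, we find
\[
\limsup_n\Bigl\|\vartheta^\top\E[S\mid\mathcal H]+\tfrac12\vartheta^\top\bigl(\E[SS^\top\mid\mathcal H]-J\bigr)\vartheta\Bigr\|_1\le C|\vartheta|^3 .
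\]
We use this for $\vartheta$ and $-\vartheta$, and let $\vartheta\to0$ along rays. The result is
\begin{equation}\label{e:mom}
\E[S\mid\mathcal H]\to0,\qquad\E[SS^\top\mid\mathcal H]-J\to0\qquad\text{in }L^1 .
\end{equation}

\textit{Step 4: conclusion.} Let $\varepsilon=\varepsilon_n\to0$ so slowly that $t_0\to t$, that \eqref{e:mom} remains true, and that the $o_\PP(1)$ term in \eqref{e:approx} still tends to zero. Put $G_n=\bar\I^{1/2}e_n-S$. By Lemma \ref{l:rate} and Step 3, $G_n$ is bounded in $L^{5/2}$ and $\E[G_n\mid\F_t]\to0$ in $L^1$.

The difference $\bar\I^{1/2}e_n-U_L$ is $\F_t$-measurable. So \eqref{e:approx} gives $G_n=F_n+r_n$, where $F_n$ is $\F_t$-measurable and $r_n\to0$ in probability. In particular, $F_n$ is tight. For $c>0$, the variable $r_n\mathbf 1_{\{|F_n|\le c\}}$ is bounded in $L^2$, and hence tends to zero in $L^1$. Thus
\[
F_n\mathbf 1_{\{|F_n|\le c\}}=\E\bigl[(G_n-r_n)\mathbf 1_{\{|F_n|\le c\}}\bigm|\F_t\bigr]\to0\qquad\text{in }L^1 .
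\]
It follows that $G_n\to0$ in probability, and therefore in $L^2$.

By \eqref{e:J} and \eqref{e:mom}, $\E[e_n\mid\mathcal H]\to0$ and $\E[e_ne_n^\top\mid\mathcal H]-P(\bar y)\to0$ in $L^1$. The first convergence also holds in $L^2$, by the $L^{5/2}$ bound. Finally, $P(\bar y)$ is $\F_t$-measurable and tends to $P(Y_t)$ in $L^1$. Conditioning on $\F_t\vee\mathcal G_s$ and on $\F_t$ gives the two claims.
\end{proof}

\begin{thebibliography}{99}

\bibitem[B\"auerle and Leimcke, 2021]{bl}
B\"auerle, N. and Leimcke, G. (2021). Robust optimal investment and reinsurance problems with learning. {\em Scandinavian Actuarial Journal}, 2021(2):82--109.

\bibitem[Bobrovsky and Zakai, 1976]{bz}
Bobrovsky, B.~Z. and Zakai, M. (1976). A lower bound on the estimation error for certain diffusion processes. {\em IEEE Transactions on Information Theory}, 22:45--52.

\bibitem[Brachetta et~al., 2024]{bccs}
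Brachetta, M., Callegaro, G., Ceci, C., and Sgarra, C. (2024). Optimal reinsurance via BSDEs in a partially observable model with jump clusters. {\em Finance and Stochastics}, 28. arXiv:2207.05489.

\bibitem[Brachetta and Ceci, 2019]{bc}
Brachetta, M. and Ceci, C. (2019). A BSDE-based approach for the optimal reinsurance problem under partial information. arXiv:1910.05999.

\bibitem[Br\'emaud, 1981]{br}
Br\'emaud, P. (1981). {\em Point Processes and Queues: Martingale Dynamics}. Springer.

\bibitem[Ceci and Cretarola, 2024]{cc}
Ceci, C. and Cretarola, A. (2024). Optimal reinsurance in a dynamic contagion model: comparing self-exciting and externally-exciting risks. arXiv:2404.11482.

\bibitem[El~Karoui and Huang, 1997]{eh}
El~Karoui, N. and Huang, S.-J. (1997). A general result of existence and uniqueness of backward stochastic differential equations. In {\em Backward Stochastic Differential Equations}, Pitman Research Notes in Mathematics 364, pages 27--36. Longman.

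\bibitem[Gabih et~al., 2018]{gkw}
Gabih, A., Kondakji, H., and Wunderlich, R. (2018). Asymptotic filter behavior for high-frequency expert opinions in a market with Gaussian drift. arXiv:1812.03453.

\bibitem[Grandell, 1991]{gra}
Grandell, J. (1991). {\em Aspects of Risk Theory}. Springer.

\bibitem[Hirshleifer, 1971]{hi}
Hirshleifer, J. (1971). The private and social value of information and the reward to inventive activity. {\em American Economic Review}, 61:561--574.

\bibitem[Iglehart, 1969]{igl}
Iglehart, D.~L. (1969). Diffusion approximations in collective risk theory. {\em Journal of Applied Probability}, 6:285--292.

\bibitem[Jacod and Shiryaev, 2003]{js}
Jacod, J. and Shiryaev, A.~N. (2003). {\em Limit Theorems for Stochastic Processes}. Springer, second edition.

\bibitem[Kwakernaak and Sivan, 1972]{ks}
Kwakernaak, H. and Sivan, R. (1972). The maximally achievable accuracy of linear optimal regulators and linear optimal filters. {\em IEEE Transactions on Automatic Control}, 17:79--86.

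\bibitem[Le~Cam and Yang, 2000]{ly}
Le~Cam, L. and Yang, G.~L. (2000). {\em Asymptotics in Statistics: Some Basic Concepts}. Springer, second edition.

\bibitem[Liang and Bayraktar, 2014]{lb}
Liang, Z. and Bayraktar, E. (2014). Optimal reinsurance and investment with unobservable claim size and intensity. {\em Insurance: Mathematics and Economics}, 55:156--166.

\bibitem[Picard, 1986]{p86}
Picard, J. (1986). Nonlinear filtering of one-dimensional diffusions in the case of a high signal-to-noise ratio. {\em SIAM Journal on Applied Mathematics}, 46:1098--1125.

\bibitem[Picard, 1991]{p91}
Picard, J. (1991). Efficiency of the extended Kalman filter for nonlinear systems with small noise. {\em SIAM Journal on Applied Mathematics}, 51:843--885.

\bibitem[Sass et~al., 2017]{sww}
Sass, J., Westphal, D., and Wunderlich, R. (2017). Expert opinions and logarithmic utility maximization for multivariate stock returns with Gaussian drift. {\em International Journal of Theoretical and Applied Finance}, 20(4).

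\bibitem[van Handel, 2009]{vh}
van Handel, R. (2009). When do nonlinear filters achieve maximal accuracy? arXiv:0901.1084.

\end{thebibliography}

\end{document}
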